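# Fluctuations of exchangeable log-concave vectors with a prescribed limiting marginal

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This article is about the random vectors used as columns of the Wishart matrices
$$Z_{n,m}=\frac1n\sum_{p=1}^m X^p(X^p)^*,\qquad m/n\to c .$$
Here the $X^p$ are independent copies of a centered vector $X\in\mathbb R^n$ with identity covariance. When $X$ is log-concave, the dependence between its coordinates does not affect the limiting spectral measure [20], but it appears at the next order [12]. Guionnet and Richard [13] studied that order for exchangeable, strictly log-concave vectors. Their results are expressed through two numbers,
$$\mu=\mathbb E[X_1^4],\qquad \kappa=\lim_{n\to\infty} n^{-1}\operatorname{Var}|X|^2 .$$
For instance, $\operatorname{Var}\operatorname{Tr}Z_{n,m}\to c\kappa$. Independent coordinates give $\kappa=\mu-1$, and a mean-field potential is proposed in [13, Section 4.3] to show that other values occur.

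We ask how much freedom these hypotheses leave. Once the limiting law of one entry is fixed, which values can $\kappa$ take? More generally, which joint limit laws can finitely many smooth linear statistics of the coordinates have? We answer both questions completely. The limit laws are the suitably normalized measures that are more log-concave than an explicit Gaussian, computed from the law of one entry and the convexity constant.

Bounds on $\kappa$ are the subject of the thin-shell problem. Klartag [14] bounded $\kappa$ for unconditional vectors. Barthe and Cordero-Erausquin [2] extended this to other reflection symmetries, including exchangeability, and Klartag and Lehec [16] removed the symmetry. Chen and Klartag [9] found the optimal universal bound $\kappa\le8$, and Letwin [18] extended it to all quadratic forms. The recent proofs of the Kannan–Lovász–Simonovits conjecture (see [1, 4]) bound the variance of every smooth statistic up to a universal factor. These are upper bounds over the whole class. They do not give the optimal constant for a given marginal, or the limit laws.

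On the side of exchangeability, Kolesnikov and Zaev [17] proved that an infinite exchangeable sequence which is uniformly log-concave is i.i.d. Our result describes how far finite vectors can depart from this at the scale of the central limit theorem. Fluctuations for a fixed mean-field interaction are classical, see [3]. Here nothing is assumed about the form of the potential.

### 1.1 Statement of the results

We identify quadratic forms with symmetric matrices. For $Q\ge0$, a probability measure $h$ is *$Q$-log-concave* if $e^{Q(t)/2}h(dt)$ is a log-concave measure, possibly carried by an affine subspace. We say *$\rho$-log-concave* when $Q(t)=\rho|t|^2$. For a smooth density $e^{-V}$ this means $\operatorname{Hess}V\ge\rho$.

Fix $\rho\ge0$ and a $\rho$-log-concave law $\nu=p(x)dx$ on $\mathbb R$ with mean zero and variance one. Necessarily $\rho\le1$.

**Hypothesis 1.** For each $n$, the vector $X\in\mathbb R^n$ is exchangeable and centered, with identity covariance. Its law is $\rho_n$-log-concave, where $0\le\rho_n\to\rho$. The law $\nu_n$ of $X_1$ converges weakly to $\nu$.

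Along a subsequence, the vectors of [13] are of this kind with $\rho>0$. We also allow $\rho=0$.

Let $f=(f_1,\dots,f_d)$ be of class $C^2$, with $f''$ of at most polynomial growth. We take $f_1(x)=x$ and assume that $f_1',\dots,f_d'$ are linearly independent in $L^2(\nu)$. Set
$$G_n=\frac1{\sqrt n}\sum_{i=1}^n\big(f(X_i)-\mathbb Ef(X_i)\big).$$
Define a quadratic form on $\mathbb R^d$ by
$$Q(t)=\inf\Big\{\mathcal E(\xi):\ \xi\in C_c^\infty(\mathbb R),\ \int f'\xi\,d\nu=t\Big\},\qquad \mathcal E(\xi)=\int(\xi'^2+\rho\xi^2)\,d\nu. \tag{1}$$

**Theorem 2.**

*(a) Under Hypothesis 1, the variables $|G_n|^2$ are uniformly integrable. Every limit point $h$ of the laws of $G_n$ is centered, satisfies $\int t_1^2\,dh=1$, and is $Q$-log-concave.*

*(b) Conversely, for every probability measure $h$ with these three properties, there is a sequence satisfying Hypothesis 1 such that $G_n$ converges in law to $h$.*

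For independent coordinates with a smooth density $e^{-U}$, the limit is Gaussian, and its inverse covariance is (1) with $U''$ in place of $\rho$. Dependence can therefore cancel all the curvature of $U$ above $\rho$, but none of the term $\xi'^2$.

To apply the theorem to $\kappa$, let $\tau(x)=p(x)^{-1}\int_x^\infty y\,d\nu(y)$ be the Stein kernel of $\nu$, and put
$$\kappa^*(\nu,\rho)=\sup_{\xi\in C_c^\infty}\Big\{4\int x\xi\,d\nu-\mathcal E(\xi)\Big\}.$$

**Corollary 3.** *Under Hypothesis 1, the possible limit laws of $(|X|^2-n)/\sqrt n$ are exactly the centered $\kappa^*(\nu,\rho)^{-1}$-log-concave laws. The possible values of $\kappa$ are exactly those of $[0,\kappa^*(\nu,\rho)]$. Moreover,*
$$\kappa^*(\nu,0)=4\int\tau^2\,d\nu .$$

Thus the possible limits of $\operatorname{Var}\operatorname{Tr}Z_{n,m}$ fill $[0,c\kappa^*]$. Here are some values.

| $\nu$ | $\mu$ | $\kappa$ for independent entries | possible $\kappa$ when $\rho=0$ |
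|---|---|---|---|
| uniform | $9/5$ | $4/5$ | $[0,24/5]$ |
| Gaussian | $3$ | $2$ | $[0,4]$ |
| Laplace | $6$ | $5$ | $[0,5]$ |
| exponential | $9$ | $8$ | $[0,8]$ |

For Gaussian $\nu$ and general $\rho$, we have $\kappa^*=4/(1+\rho)$. Exchangeability cannot be dropped. If independent centered exponential variables are rotated by an orthogonal matrix with small entries, every coordinate is asymptotically Gaussian and yet $\kappa=8$.

We also obtain a constraint involving only the two parameters of [13].

**Corollary 4.** *Under Hypothesis 1, with $\mu=\int x^4d\nu$,*
$$\limsup_{n\to\infty}\frac{\operatorname{Var}|X|^2}{n}\le\frac{7(\mu+3)+\sqrt{3(\mu+3)(49-5\mu)}}{12}.$$
*The right side is less than $8$ unless $\mu=9$. When $\rho=0$ it is attained for $\mu=9/5$ and for $\mu=9$.*

For other values of $\mu$, the best bound is the supremum of $4\int\tau^2d\nu$ over the laws $\nu$ with that fourth moment. We do not evaluate it.

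### 1.2 Strategy of the proof

The main step is to show that one coordinate of $X$ obeys, up to a small error, the integration by parts formula that it would obey if it were independent of the others (Theorem 6). The reason is that $X_1$ can be moved from one rank to another at almost no cost to the other coordinates, since each of them moves by at most one spacing.

We insert this formula into Bochner's identity for symmetric functions. The use of that identity together with symmetry and optimal transport comes from [14, 2]. The outcome is the following statement, proved in Section 3.

**Theorem 5.** *Under Hypothesis 1, the variables $|G_n|^2$ are uniformly integrable. Let $h$ be a limit point of the laws of $G_n$, and let $s>0$ and $y\in\mathbb R^d$. The probability measure $h_{s,y}$ proportional to $e^{-|t-y|^2/2s}h(dt)$ satisfies*
$$\operatorname{Cov}(h_{s,y})\le (Q+s^{-1})^{-1}.$$

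Let us deduce Theorem 2(a). The conditions on the moments of $h$ follow from uniform integrability. Let $h_s$ be the density of $h*\mathcal N(0,sI)$. Then
$$-\operatorname{Hess}\log h_s(y)=s^{-1}-s^{-2}\operatorname{Cov}(h_{s,y})\ge Q(1+sQ)^{-1}=:Q_s .$$
The measures $e^{Q_s(y)/2}h_s(y)dy$ are therefore log-concave. As $s\to0$ they converge vaguely to $e^{Q/2}h$, which is thus log-concave [6].

Theorem 2(b) is proved in Section 4. The potential of $X$ is obtained there by integrating an auxiliary variable out of a jointly convex Hamiltonian.

To deduce Corollary 3, take $f=(x,x^2)$. By a cutoff, constants may be added to the test functions in (1). Splitting $\xi$ into its mean and a centered part, and using $\int x\,d\nu=0$, we get
$$Q(t)=\rho t_1^2+t_2^2/\kappa^* .$$
By Prékopa's theorem, the second marginal of a $Q$-log-concave law is $1/\kappa^*$-log-concave. Its variance is then at most $\kappa^*$ [7].

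Conversely, let $h_2$ be centered and $1/\kappa^*$-log-concave, for example $\mathcal N(0,\kappa)$ with $0\le\kappa\le\kappa^*$. Since $\rho\le1$, Theorem 2(b) applies to $\mathcal N(0,1)\otimes h_2$.

Finally, $\int x\xi\,d\nu=\int\tau\xi'\,d\nu$, and the functions $\xi'$ are dense in $L^2(\nu)$ by Lemma 8. This gives the value of $\kappa^*(\nu,0)$. Corollary 4 is then a one-dimensional inequality, proved in Section 5.3.

## 2 Integration by parts for one coordinate

In this section and the next we assume that $X$ has a smooth positive density $e^{-V}$. This is no loss. Add to $X$ an independent $\mathcal N(0,\sigma_n^2I)$ vector and divide by $\sqrt{1+\sigma_n^2}$. If $\sigma_n$ is small enough, Hypothesis 1 is preserved and $G_n$ changes by $o(1)$ in $L^2$.

Write $X^*=(X_1^*<\dots<X_n^*)$ for the ordered coordinates, $R$ for the rank of $X_1$, and $\pi$ for the relative order of $X_2,\dots,X_n$. These three objects determine $X$. They are independent, and $R$ and $\pi$ are uniform.

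Cut $\mathbb R$ into consecutive intervals $J_1,\dots,J_n$ of $\nu_n$-measure $1/n$. For a function $\chi$, let
$$\chi[k]=n\int_{J_k}\chi\,d\nu_n .$$
Given $X$, let $Y$ have the law $\nu_n$ conditioned on $J_R$. Then $Y$ has law $\nu_n$ and is independent of $(X^*,\pi)$.

Let $q$ and $q_X$ be the quantile functions of $\nu_n$ and of $n^{-1}\sum_i\delta_{X_i}$, and set $\delta=n^{-1/13}$. Lemma 10 in the Appendix gives
$$\mathbb E|X_1-Y|^2=\mathbb E\|q_X-q\|_{L^2(0,1)}^2\le C\delta^2. \tag{2}$$

Suppose that $\chi$ is locally Lipschitz, with derivative of at most polynomial growth. Since $\chi[R]=\mathbb E[\chi(Y)|X]$, it follows from (2) that
$$\|\chi[R]-\chi(X_1)\|_2^2+\|\chi[R]-\chi(Y)\|_2^2=\|\chi(X_1)-\chi(Y)\|_2^2\le C_\chi\delta. \tag{3}$$
Also $\max_k|\chi[k]|\le n^{o(1)}$, because $|\chi[k]|^r\le n\int|\chi|^rd\nu_n$ for every $r\ge1$.

Finally, define
$$S_\nu\chi(x)=\frac1{p(x)}\int_x^\infty\Big(\chi-\int\chi\,d\nu\Big)d\nu .$$
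The properties of this operator are listed in Lemma 8.

**Theorem 6.** *There are universal constants $C,\alpha>0$ with the following property. Let $X$ be exchangeable, centered and log-concave, with identity covariance and a smooth positive density. Let $a\in\mathbb R^n$ satisfy $\sum_ka_k=0$. Let $\varphi$ equal $a_k$ on $J_k$, and put $\eta=S_{\nu_n}\varphi$. Then for every Lipschitz $w:\mathbb R^n\to\mathbb R$,*
$$\big|\mathbb E[a_Rw(X)]-\mathbb E[\eta(X_1)\partial_1w(X)]\big|\le Cn^{-\alpha}\max_k|a_k|\ \|\nabla w(X)\|_2 .$$

*Proof.* Assume $\max_k|a_k|\le1$, so that $|\eta|\le C$. Write $\|\eta\|$ for the norm in $L^2(\nu_n)$. Let $P$ be the law of $X$. For $0<\varepsilon\le1/2$ put $P_\varepsilon=(1+\varepsilon a_R)P$. We first prove that
$$W_2(P,P_\varepsilon)\le\frac{\varepsilon\|\eta\|}{\sqrt{1-\varepsilon}}+C\delta^{1/8}. \tag{4}$$

The path $(1+r\varepsilon\varphi)\nu_n$, $0\le r\le1$, solves the continuity equation with flux $\varepsilon\eta\,\nu_n$. By the Benamou–Brenier formula [23, Chapter 8], we can couple $Y$ with $Y'\sim(1+\varepsilon\varphi)\nu_n$ so that
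$$\|Y-Y'\|_2\le\varepsilon\|\eta\|/\sqrt{1-\varepsilon}.$$
We take $(Y,Y')$ independent of $(X^*,\pi)$. Define $R'$ by $Y'\in J_{R'}$, and let $X'$ be the vector determined by $(X^*,R',\pi)$. Its law is $P_\varepsilon$. The density of $Y'$ with respect to $\nu_n$ is at most $2$, so (2) gives $\|X_1'-Y'\|_2\le C\delta$. Hence
$$\|X_1-X_1'\|_2\le\|Y-Y'\|_2+C\delta .$$
The other coordinates satisfy
$$\sum_{i\ge2}(X_i-X_i')^2=\sum_{R\wedge R'\le k<R\vee R'}(X_{k+1}^*-X_k^*)^2, \tag{5}$$
and the spacings on the right add up to $|X_1-X_1'|$.

Let $\beta=2\sqrt\delta$, and let $\Gamma$ be the largest spacing with index $k\in[\beta n,(1-\beta)n]$. By (16), $q'\le C/\beta$ on $[\beta/2,1-\beta/2]$. For such $k$,
$$X_{k+1}^*-X_k^*\le\frac1\delta\int_0^\delta\Big(q_X\big(\tfrac kn+r\big)-q_X\big(\tfrac kn-r\big)\Big)dr\le\frac{C\delta}\beta+\frac{2\|q_X-q\|_{L^2}}{\sqrt\delta}.$$
Thus $\|\Gamma\|_2\le C\sqrt\delta$.

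When both $R$ and $R'$ lie in $[\beta n,(1-\beta)n]$, the sum (5) is at most $\Gamma|X_1-X_1'|$. The complementary event has probability at most $C\beta$, and there (5) is at most $|X_1-X_1'|^2$. As $\|X_1-X_1'\|_4\le C$, the expectation of (5) is at most $C\sqrt\delta+C\sqrt\beta\le C\delta^{1/4}$. This proves (4).

We now turn (4) into a bound on linear functionals, by the argument of Loeper [19] (see also [21]). Let $\Phi$ be the Brenier map from $P$ to $P_\varepsilon$, and $\Phi_r=(1-r)\mathrm{id}+r\Phi$. Let $g_r$ be the density of the image of $P$ under $\Phi_r$, with respect to $P$. The Monge–Ampère equation [23, Chapter 4] gives, almost everywhere,
$$\log g_r(\Phi_rx)=V(\Phi_rx)-V(x)-\log\det D\Phi_r(x).$$
The right side is convex in $r$, so $g_r\le1+\varepsilon$. Consequently
$$\varepsilon\,\mathbb E[a_Rw]=\int_0^1\mathbb E\langle\nabla w(\Phi_rX),\Phi X-X\rangle\,dr\le\sqrt{1+\varepsilon}\;W_2(P,P_\varepsilon)\,\|\nabla w\|_2 .$$

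Choose $\varepsilon=\delta^{1/16}/2$. By (4) and the Riesz representation theorem, there is a vector field $B\in L^2(P;\mathbb R^n)$ such that
$$\mathbb E[a_Rw]=\mathbb E\langle B,\nabla w\rangle\quad\text{for all Lipschitz }w,\qquad\|B\|_2\le\|\eta\|+C\delta^{1/16}.$$
Apply this to $w_0(x_1)$, where $w_0'=\eta$. Since $a_R=\varphi(Y)$, (2) gives
$$\mathbb E[B_1\eta(X_1)]=\mathbb E[\varphi(Y)w_0(Y)]+O(\delta)=\|\eta\|^2+O(\delta).$$
Expanding the square, we find $\|B-\eta(X_1)e_1\|_2^2\le C\delta^{1/16}$. The theorem follows with $\alpha=1/416$. ∎

## 3 Covariance of the tilted statistics

We prove Theorem 5. Constants may now depend on $f,\nu,\rho$ and on the parameters fixed below, but not on $n$ or on the test function $u$.

First we replace $G_n$ by an affine function of the ordered coordinates,
$$T=\frac1{\sqrt n}\sum_{k=1}^nf'[k]\,(X_k^*-\mathbb EX_k^*).$$
We have $\partial_1T=n^{-1/2}f'[R]$. By exchangeability, Theorem 9 and (3),
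$$\mathbb E|G_n-T|^2\le C\log n\ \mathbb E|f'(X_1)-f'[R]|^2\to0. \tag{6}$$
The vector $X^*$ has density $n!e^{-V}$ on the convex chamber $\{x_1<\dots<x_n\}$. Hence $X^*$ and $T$ are log-concave.

Fix $y\in\mathbb R^d$ and $s\in(0,\infty]$, and let $\psi=e^{-|T-y|^2/2s}$. Assume for now that $\liminf\mathbb E\psi>0$, which is trivial for $s=\infty$. Write $\widetilde{\mathbb E}[\,\cdot\,]=\mathbb E[\psi\,\cdot\,]/\mathbb E\psi$. The tilted law is exchangeable, and under it $X^*$ is still log-concave. We will show that for every $r\in\mathbb R^d$,
$$\limsup_{n\to\infty}\widetilde{\operatorname{Var}}\big\langle(Q+s^{-1})r,\,T\big\rangle\le Q(r)+|r|^2/s. \tag{7}$$

• *Bochner's identity.* Put $\widetilde V=V+|T-y|^2/2s$ and $L=\Delta-\nabla\widetilde V\cdot\nabla$. The potential $\widetilde V$ is symmetric and locally Lipschitz. On the closed chamber it agrees with a smooth function whose Hessian is at least $\rho_n+s^{-1}(DT)^*DT$.

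For a symmetric $u\in C_c^\infty(\mathbb R^n)$, define
$$N=\widetilde{\mathbb E}(Lu)^2,\qquad w=\sqrt n\,\partial_1u,\qquad t=-\widetilde{\mathbb E}[T\,Lu].$$
Integration by parts and exchangeability give
$$t=\widetilde{\mathbb E}[DT\,\nabla u]=\widetilde{\mathbb E}\big[f'[R]\,w\big].$$
Inside the chamber,
$$(Lu)^2-\|\operatorname{Hess}u\|_{HS}^2-\langle\operatorname{Hess}\widetilde V\,\nabla u,\nabla u\rangle=e^{\widetilde V}\operatorname{div}\Big(e^{-\widetilde V}\big(Lu\,\nabla u-\tfrac12\nabla|\nabla u|^2\big)\Big).$$
Both $u$ and $|\nabla u|^2$ are smooth and symmetric, so their gradients are tangent to the walls. Integration over the chamber therefore produces no boundary term. Using exchangeability and Jensen's inequality, we obtain
$$N\ge\widetilde{\mathbb E}|\nabla w|^2+\rho_n\widetilde{\mathbb E}w^2+|t|^2/s. \tag{8}$$

We also need two rough bounds:
$$|t_1|\le C\sqrt N,\qquad\widetilde{\mathbb E}w^2\le CN\log^2n. \tag{9}$$
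The first holds because $\mathbb ET_1^2=1$ and the tilted law has bounded density with respect to $P$.

For the second, note that ordering the coordinates is a $1$-Lipschitz map. By Theorem 9, the covariance of $X^*$ has norm at most $C\log n$ under $P$, and hence also under the tilted law. A second application of Theorem 9, to the tilted law of $X^*$, gives $\widetilde{\operatorname{Var}}\,u\le C\log^2n\ \widetilde{\mathbb E}|\nabla u|^2$. It remains to combine this with
$$\widetilde{\mathbb E}w^2=\widetilde{\mathbb E}|\nabla u|^2=-\widetilde{\mathbb E}[uLu]\le(N\,\widetilde{\operatorname{Var}}\,u)^{1/2}.$$

• *The dual description of $Q$.* Let $\varphi=\langle Qr,f'\rangle$. By (1) and the Cauchy–Schwarz inequality,
$$\Big|\int\varphi\xi\,d\nu\Big|^2\le Q(r)\,\mathcal E(\xi),\qquad\xi\in C_c^\infty(\mathbb R).$$
Hence there are $\eta,\gamma\in L^2(\nu)$ with
$$\int\varphi\xi\,d\nu=\int(\eta\xi'+\rho\gamma\xi)\,d\nu,\qquad\|\eta\|^2+\rho\|\gamma\|^2\le Q(r).$$
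Thus $\chi=\varphi-\rho\gamma$ has mean zero, and $\eta=S_\nu\chi$ by Lemma 8.

Fix $\varepsilon>0$. Since $S_\nu$ is bounded on $L^2(\nu)$, we may replace $\gamma$ by a bounded Lipschitz function with the same mean, and change $\chi$ and $\eta$ accordingly, so that
$$\|\eta\|^2+\rho\|\gamma\|^2\le Q(r)+\varepsilon .$$
Let $m_n=\int\chi\,d\nu_n$, which tends to zero, and let $a_k=\chi[k]-m_n$. Since $t_1=\widetilde{\mathbb E}w$,
$$\langle Qr,t\rangle=\widetilde{\mathbb E}[a_Rw]+\rho\,\widetilde{\mathbb E}\big[\gamma[R]\,w\big]+m_nt_1. \tag{10}$$
The last term is $o(\sqrt N)$ by (9). The rank $R$ is uniform under the tilted law, so the middle term is at most
$$\rho\,(\|\gamma\|+o(1))\,(\widetilde{\mathbb E}w^2)^{1/2}.$$

• *Estimate of the first term of (10).* Let $\eta_n$ be the function that Theorem 6 associates with $(a_k)$. By Lemma 8, its supremum norm and Lipschitz constant are at most $n^{o(1)}$. By (3) and the same lemma, $\|\eta_n\|_{L^2(\nu_n)}\to\|\eta\|$. Theorem 9 shows that $n^{-1}\sum_i\eta_n(X_i)^2$ has variance at most $n^{-1+o(1)}$. Therefore
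$$\widetilde{\mathbb E}\,\eta_n(X_1)^2\to\|\eta\|^2 .$$

We have $\|DT\|_{HS}^2=n^{-1}\sum_k|f'[k]|^2\le C$ and $|\partial_1T|\le n^{-1/2+o(1)}$. It follows that
$$|\nabla\psi|\le C\sqrt\psi,\qquad|\partial_1\psi|\le n^{-1/2+o(1)}\sqrt\psi .$$
Together with (8) and (9), these bounds give
$$\|\nabla(\psi w)\|_2\le C\sqrt N\log n,\qquad\mathbb E|\eta_n(X_1)\,w\,\partial_1\psi|=o(\sqrt N).$$
Applying Theorem 6 to $\psi w$, we conclude that
$$\widetilde{\mathbb E}[a_Rw]=\widetilde{\mathbb E}[\eta_n(X_1)\partial_1w]+o(\sqrt N)\le\|\eta\|\,(\widetilde{\mathbb E}|\nabla w|^2)^{1/2}+o(\sqrt N).$$

• *Conclusion.* Insert these estimates into (10) and add $\langle r,t\rangle/s$ to both sides. Either $\rho=0$ or $\rho_n/\rho\to1$. In both cases, the Cauchy–Schwarz inequality and (8) yield, uniformly in $u$,
$$-\widetilde{\mathbb E}\big[\langle(Q+s^{-1})r,T\rangle\,Lu\big]\le\Big(\big(Q(r)+\varepsilon+|r|^2/s\big)^{1/2}+o(1)\Big)\sqrt N .$$
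This implies (7), provided that the functions $Lu$ are dense among the symmetric mean-zero functions of $L^2(e^{-\widetilde V})$.

We check this as in [11]. Suppose that $g\in L^2(e^{-\widetilde V})$ is orthogonal to $LC_c^\infty(\mathbb R^n)$. Then $v=ge^{-\widetilde V}$ solves $\Delta v=-\operatorname{div}(v\nabla\widetilde V)$, with $v\nabla\widetilde V\in L^2_{\rm loc}$. So $v$ and $g$ belong to $H^1_{\rm loc}$. Testing the equation against $\omega^2g$, where $\omega$ is a cutoff, gives
$$\widetilde{\mathbb E}[\omega^2|\nabla g|^2]\le4\,\widetilde{\mathbb E}[g^2|\nabla\omega|^2].$$
Letting $\omega\uparrow1$ with $\|\nabla\omega\|_\infty\to0$ shows that $g$ is constant. Averaging over permutations then gives the required density, and (7) is proved.

Now take $s=\infty$ in (7). It shows that $\langle\theta,T\rangle$ is bounded in $L^2$ for $\theta$ in the range of $Q$. The same is true for $\theta=e_1$.

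These vectors span $\mathbb R^d$. Indeed, if $Q(t)=0$ and $t_1=0$, a minimizing sequence in (1) is centered and tends to zero in $L^2(\nu)$ by Poincaré's inequality, so $t=0$.

Hence $T$ is bounded in $L^2$, and in $L^4$ by log-concavity. By (6), $|G_n|^2$ is uniformly integrable. It also follows that $\liminf\mathbb E\psi>0$ for finite $s$, so (7) holds for every $s$. Passing to the limit along a subsequence on which $T$ converges in law to $h$ proves Theorem 5. ∎

## 4 Construction of the potentials

We prove Theorem 2(b). Call a triple $(\nu,\rho,h)$ *attainable* if some sequence satisfying Hypothesis 1 has $G_n\Rightarrow h$. By a diagonal argument, a limit of attainable triples is attainable. It therefore suffices to construct attainable triples arbitrarily close to the given one.

• *Regularization.* Restrict $e^{Q/2}h$ to a large ball and convolve it with a narrow Gaussian. Restrict the result to a slightly larger closed ball $\mathcal B$, multiply by $e^{-(Q(t)+3\varepsilon|t|^2)/2}$ with $\varepsilon>0$ small, and normalize. This gives a log-concave law $h_0=e^{-W_0}\mathbf 1_{\mathcal B}\,dt$, arbitrarily close to $h$, where $W_0$ is smooth and
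$$\operatorname{Hess}W_0\ge Q+3\varepsilon .$$

Choose near-minimizers $\xi_1,\dots,\xi_d$ of (1) at $e_1,\dots,e_d$. Write $\xi=(\xi_j)$ and $\zeta_t=\langle t,\xi\rangle$. The quadratic form $\mathcal E(\zeta_t)-Q(t)$ is nonnegative and its diagonal entries are as small as we wish. We may thus assume that it is at most $\varepsilon|t|^2$.

Next convolve $\nu$ with a narrow Gaussian, multiply by a wide Gaussian density, and standardize. This produces $\nu_0=e^{-U}dx$, with $U$ smooth and $0<\rho_0\le U''\le C$, where $(\nu_0,\rho_0)$ is arbitrarily close to $(\nu,\rho)$. After multiplying $\xi$ by a matrix close to the identity, we have for all $t$
$$\int f'\zeta_t\,d\nu_0=t,\qquad\int(\zeta_t'^2+\rho_0\zeta_t^2)\,d\nu_0\le Q(t)+2\varepsilon|t|^2. \tag{11}$$

Let $K=U''-\rho_0\ge0$. Define a bounded function $g:\mathbb R\to\mathbb R^d$ by $g'=K\xi$ and $\int g\,d\nu_0=0$.

• *A Gaussian computation.* Let $(\mathsf F,\mathsf G)$ be a centered Gaussian vector with the covariance of $(f,g)$ under $\nu_0$. The vector $\mathsf F$ is nondegenerate, and we call its density $p_{\mathsf F}$. The identity
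$$p_{\mathsf F}(t)\ \mathbb E\big[e^{\langle t,\mathsf G\rangle}\,\big|\,\mathsf F=t\big]\ e^{-\frac12\int K\zeta_t^2d\nu_0}=p_{\mathsf F}(0)\,e^{-\widehat Q(t)/2} \tag{12}$$
defines a quadratic form $\widehat Q$.

**Lemma 7.** *We have $\widehat Q\le Q+2\varepsilon$.*

*Proof.* Fix $t$. Adjoin to $(\mathsf F,\mathsf G)$ the Gaussian variable $\mathsf Z$ corresponding to the function $U'\zeta_t-\zeta_t'$. Integration by parts and (11) give
$$\mathbb E[\mathsf Z\mathsf F]=t,\qquad\mathbb E[\mathsf Z\langle t,\mathsf G\rangle]=\int K\zeta_t^2\,d\nu_0=:A,\qquad\mathbb E\mathsf Z^2=\int(\zeta_t'^2+U''\zeta_t^2)\,d\nu_0 .$$
The Gaussian shift formula and Jensen's inequality yield
$$p_{\mathsf F}(t)\,\mathbb E\big[e^{\langle t,\mathsf G\rangle}\big|\mathsf F=t\big]=p_{\mathsf F}(0)\,\mathbb E\big[e^{\langle t,\mathsf G\rangle+A-\mathsf Z-\mathbb E\mathsf Z^2/2}\big|\mathsf F=0\big]\ge p_{\mathsf F}(0)\,e^{A-\mathbb E\mathsf Z^2/2}.$$
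Hence $\widehat Q(t)\le\mathbb E\mathsf Z^2-A=\int(\zeta_t'^2+\rho_0\zeta_t^2)\,d\nu_0$, and (11) concludes. ∎

In particular, $W=W_0-\widehat Q/2$ satisfies $\operatorname{Hess}W\ge\varepsilon$.

• *The Hamiltonian.* Fix a large $M$, and put
$$\Psi(y)=M\sqrt{1+|y|^2},\qquad F(x)=\frac1{\sqrt n}\sum_{i=1}^n\Big(f(x_i)-\int f\,d\nu_0\Big).$$
On the convex set $[-\log n,\log n]^n\times\mathcal B$, define
$$H(x,t)=\sum_{i=1}^n\Big(U(x_i)-\frac{\langle t,g(x_i)\rangle}{\sqrt n}+\frac{K(x_i)\zeta_t(x_i)^2}{2n}\Big)+\Psi(F(x)-t)+W(t). \tag{13}$$
Its second derivative in a direction $(v,r)\in\mathbb R^n\times\mathbb R^d$ is at least
$$\rho_0|v|^2+\sum_iK(x_i)\Big(v_i-\frac{\zeta_r(x_i)}{\sqrt n}\Big)^2+\varepsilon|r|^2-n^{-1/2+o(1)}(|v|^2+|r|^2). \tag{14}$$
To obtain (14), we dropped the nonnegative contribution of $\operatorname{Hess}\Psi$. The error term bounds the remaining contributions, which are
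$$\sum_i\Big(\frac{\langle\nabla\Psi,f''(x_i)\rangle-\langle t,g''(x_i)\rangle}{\sqrt n}+\frac{(K\zeta_t^2)''(x_i)}{2n}\Big)v_i^2+\frac2n\sum_i(K\zeta_t\zeta_r)'(x_i)\,v_i .$$
Here $t$ and $\nabla\Psi$ are bounded, $\xi$ has compact support, and $|f''(x_i)|\le n^{o(1)}$.

For large $n$, the function $H-\rho_n|x|^2/2$ is therefore convex, with $\rho_n=\rho_0-n^{-1/3}$. Let $(X,t)$ have density proportional to $e^{-H}$. Then $X$ is exchangeable, and it is $\rho_n$-log-concave by Prékopa's theorem.

• *The limit law.* Under $\nu_0^{\otimes n}$, the cube $[-\log n,\log n]^n$ has probability tending to one. The pair $(F,\,n^{-1/2}\sum_ig(x_i))$ converges in law to $(\mathsf F,\mathsf G)$, and $n^{-1}\sum_iK(x_i)\zeta_t(x_i)^2$ converges to its mean.

By Hoeffding's inequality, the weight $\exp(\sum_iU(x_i)-H)$ is bounded in every $L^k(\nu_0^{\otimes n})$, $k<\infty$, uniformly in $n$ and $t\in\mathcal B$. Therefore $(F(X),t)$ converges, with all moments, to the law on $\mathbb R^d\times\mathcal B$ with density proportional to
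$$p_{\mathsf F}(y)\ \mathbb E\big[e^{\langle t,\mathsf G\rangle}\,\big|\,\mathsf F=y\big]\ \exp\Big(-\frac12\int K\zeta_t^2\,d\nu_0-\Psi(y-t)-W(t)\Big).$$
Call its first marginal $h_M$. As $M\to\infty$, the normalized function $e^{-\Psi}$ is an approximate identity, and the other factors are bounded and continuous. By (12), $h_M$ converges with all moments to the law on $\mathcal B$ proportional to $e^{-\widehat Q/2-W}$. This law is $h_0$.

• *Normalization.* It remains to make $X$ centered with identity covariance. The density of $X$ with respect to $\nu_0^{\otimes n}$ is bounded in $L^2$. By exchangeability and the Cauchy–Schwarz inequality,
$$\mathbb E\chi(X_1)=\int\chi\,d\nu_0+O(n^{-1/2})\qquad\text{for every }\chi\in L^2(\nu_0).$$
The matrix $\Sigma=\operatorname{Cov}X$ has the eigenvalue $\operatorname{Var}F_1(X)$ in the direction $(1,\dots,1)$. This tends to $b^2$, the variance of the first coordinate under $h_M$. Its other eigenvalues are all equal, and taking the trace shows that they are $1+O(n^{-1/2})$.

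The exchangeable vector $\widehat X=\Sigma^{-1/2}(X-\mathbb EX)$ thus has coordinates
$$\widehat X_i=X_i+n^{-1/2}\big(\alpha_nX_i+\beta_nF_1(X)+\gamma_n\big),$$
where $\alpha_n,\gamma_n$ are bounded deterministic numbers and $\beta_n\to b^{-1}-1$. Taylor's formula gives, in $L^2$,
$$F(\widehat X)=F(X)+(b^{-1}-1)F_1(X)\int f'\,d\nu_0+c_n+o(1), \tag{15}$$
with $c_n$ deterministic.

The sequence $\widehat X$ satisfies Hypothesis 1 with parameters $\nu_0$ and $\rho_0\min(1,b^2)$. By (15), its statistics $G_n$ converge in law to the centered image of $h_M$ under
$$y\mapsto y+(b^{-1}-1)\,y_1\int f'\,d\nu_0 .$$
Choose $h_0$ close to $h$, then $(\nu_0,\rho_0)$ close to $(\nu,\rho)$, and then $M$ large. Weak convergence of log-concave laws implies convergence of moments. Since $h$ is centered and $\int t_1^2dh=1$, the mean of $h_M$ is close to $0$ and $b$ is close to $1$. The resulting attainable triple is therefore arbitrarily close to $(\nu,\rho,h)$. ∎

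## 5 Appendix

### 5.1 Log-concave laws on the line

We use the following standard facts, see [5, 22]. A centered log-concave law $\nu=p\,dx$ of variance one satisfies Poincaré's inequality with a universal constant, and
$$p\le C,\qquad\nu(|x|>r)\le Ce^{-r/C},\qquad\min\big(\nu(-\infty,x),\,\nu(x,\infty)\big)\le Cp(x). \tag{16}$$
Weak convergence of such laws implies convergence of all moments, and convergence of the densities almost everywhere and in $L^1$.

**Lemma 8.** *Let $\nu$ be as above.*

*(i) The derivatives of functions in $C_c^\infty(\mathbb R)$ are dense in $L^2(\nu)$. For centered $\chi\in L^2(\nu)$, the function $S_\nu\chi$ is the unique $\eta\in L^2(\nu)$ such that $\int\chi\xi\,d\nu=\int\eta\xi'\,d\nu$ for all $\xi\in C_c^\infty$. Moreover $\|S_\nu\chi\|_2\le C\|\chi\|_2$.*

*(ii) We have $\|S_\nu\chi\|_\infty\le C\|\chi\|_\infty$. If $p$ is smooth and positive, then also $\|(S_\nu\chi)'\|_\infty\le C\|\chi\|_\infty$.*

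*(iii) If $\nu_n\to\nu$ within this class and $\chi$ is continuous with at most polynomial growth, then $\|S_{\nu_n}\chi\|_{L^2(\nu_n)}\to\|S_\nu\chi\|_{L^2(\nu)}$.*

*Proof.* If $\eta$ is orthogonal to all the $\xi'$, then $\eta p$ is constant and integrable on $\mathbb R$, hence zero. This gives density and uniqueness. Existence and the norm bound follow from Poincaré's inequality and the Riesz theorem. Integrating $(\eta p)'=-\chi p$ identifies $\eta$ with $S_\nu\chi$.

The first bound of (ii) follows from (16). For the second, take $\chi$ centered and $p=e^{-U}$, so that $\eta'=U'\eta-\chi$. Where $U'(x)>0$, convexity gives $U'(x)\,\nu(x,\infty)\le p(x)$, and hence $|U'\eta|\le\|\chi\|_\infty$. Where $U'(x)<0$, use the left tail instead.

For bounded $\chi$, the functions $S_{\nu_n}\chi$ are uniformly bounded and converge $\nu$-almost everywhere. Together with the $L^1$ convergence of the densities, this gives (iii). The general case follows by truncation and (i). ∎

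### 5.2 Concentration of measure

Although a dimension-free bound is now available [1, 4], the following one is sufficient for us.

**Theorem 9** (Klartag [15]). *Let $X$ be a log-concave vector in $\mathbb R^n$, $n\ge2$, and let $u$ be locally Lipschitz. Then, with a universal constant $C$,*
$$\operatorname{Var}u(X)\le C\log n\ \|\operatorname{Cov}X\|\ \mathbb E|\nabla u(X)|^2 .$$

**Lemma 10.** *The estimate (2) holds.*

*Proof.* Given $X^*$, the pair $(X_1,Y)$ is the monotone coupling of the empirical measure and $\nu_n$. This proves the equality in (2).

Let $D(x)$ be the difference of their distribution functions. Bound the indicator of $(-\infty,x]$ above and below by piecewise linear functions with slope $1/r$. Theorem 9 and (16) give
$$\mathbb E|D(x)|\le C\Big(r+\frac{\sqrt{\log n}}{r\sqrt n}\Big),\qquad\mathbb E|D(x)|\le Ce^{-|x|/C}.$$
Taking $r=n^{-1/4}$ and integrating in $x$, we obtain $\|X_1-Y\|_1\le n^{-1/4+o(1)}$. Both variables have law $\nu_n$, so $\|X_1-Y\|_4\le C$. Hölder's inequality now gives $\|X_1-Y\|_2\le n^{-1/12+o(1)}\le C\delta$. ∎

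### 5.3 A bound in terms of the fourth moment

We prove Corollary 4. Since $\kappa^*(\nu,\rho)\le\kappa^*(\nu,0)$, it is enough to bound $\kappa^*(\nu,0)=4J$, where $J=\int\tau^2d\nu$. This quantity is a supremum of weakly continuous functionals, so it is lower semicontinuous in $\nu$. By the regularization of Section 4, we may therefore assume that $p=e^{-U}$, with $U''$ between two positive constants. Then $\tau$ and $\tau'$ grow at most polynomially, and the integrations by parts below are justified.

From $\tau'=U'\tau-x$ we get $(p\tau')'=p\,(U''\tau-1)$. Multiplying by $\tau^2$ and integrating,
$$2\int\tau\tau'^2\,d\nu=J-\int U''\tau^3\,d\nu\le J .$$
The identity $\int xg\,d\nu=\int\tau g'\,d\nu$, applied to $g=x$, $x^3$ and $x\tau$, gives
$$\int\tau\,d\nu=1,\qquad\int x^2\tau\,d\nu=\frac\mu3,\qquad\int x\tau\tau'\,d\nu=\frac\mu3-J .$$

We now apply the inequality $\operatorname{Var}_\nu g\le\int\tau g'^2d\nu$ of [8] (see also [10]) to $g=\tau+\beta x^2$. The choice $\beta=0$ is the one-dimensional case of the argument in [9]. With $b=1+\mu/3$, we obtain
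$$b\beta^2+2(b-2J)\beta+1-J/2\ge0\qquad\text{for all }\beta\in\mathbb R .$$
Hence
$$(2J-b)^2\le b\,(1-J/2).$$
Solving for $J$ gives $4J\le\big(7b+\sqrt{64b-15b^2}\big)/4$, which is the stated bound. Every solution $J$ of the displayed inequality satisfies $J\le2$, with equality only if $b=4$, that is, $\mu=9$.

For the uniform law $\tau=(3-x^2)/2$, so $4J=24/5$. For the exponential law $\tau=1+x$, so $4J=8$. Both values equal the bound, and both are attained by Corollary 3. ∎

## References

[1] K. Balasubramanian, S. Kasiviswanathan, *A dimension-free bound on the Poincaré constant of isotropic log-concave measures*, arXiv:2610.07728.

[2] F. Barthe, D. Cordero-Erausquin, *Invariances in variance estimates*, Proc. London Math. Soc. **106** (2013), 33–64.

[3] G. Ben Arous, M. Brunaud, *Méthode de Laplace : étude variationnelle des fluctuations de diffusions de type « champ moyen »*, Stochastics Stochastics Rep. **31** (1990), 79–144.

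[4] P. Bizeul, B. Klartag, J. Lehec, *Presenting a proof of the Kannan–Lovász–Simonovits conjecture*, arXiv:2610.05474.

[5] S. Bobkov, *Isoperimetric and analytic inequalities for log-concave probability measures*, Ann. Probab. **27** (1999), 1903–1921.

[6] C. Borell, *Convex measures on locally convex spaces*, Ark. Mat. **12** (1974), 239–252.

[7] H. Brascamp, E. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems*, J. Funct. Anal. **22** (1976), 366–389.

[8] T. Cacoullos, V. Papathanasiou, *On upper bounds for the variance of functions of random variables*, Statist. Probab. Lett. **3** (1985), 175–184.

[9] Y. Chen, B. Klartag, *Digesting the proof of the sharp thin-shell inequality*, arXiv:2607.23307.

[10] H. Chernoff, *A note on an inequality involving the normal distribution*, Ann. Probab. **9** (1981), 533–535.

[11] D. Cordero-Erausquin, M. Fradelizi, B. Maurey, *The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems*, J. Funct. Anal. **214** (2004), 410–427.

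[12] O. Guédon, A. Lytova, A. Pajor, L. Pastur, *The central limit theorem for linear eigenvalue statistics of the sum of independent matrices of rank one*, arXiv:1310.2506.

[13] A. Guionnet, K. Richard, *Support convergence for the spectrum of Wishart matrices with correlated entries*, arXiv:1401.7367.

[14] B. Klartag, *A Berry–Esseen type inequality for convex bodies with an unconditional basis*, Probab. Theory Related Fields **145** (2009), 1–33.

[15] B. Klartag, *Logarithmic bounds for isoperimetry and slices of convex sets*, Ars Inveniendi Analytica (2023), Paper No. 4.

[16] B. Klartag, J. Lehec, *Thin-shell bounds via parallel coupling*, arXiv:2507.15495.

[17] A. Kolesnikov, D. Zaev, *Exchangeable optimal transportation and log-concavity*, Theory Stoch. Process. **20** (2015).

[18] B. Letwin, *The KLS constant is $O(\log^{1/4}n)$*, arXiv:2607.24164.

[19] G. Loeper, *Uniqueness of the solution to the Vlasov–Poisson system with bounded density*, J. Math. Pures Appl. **86** (2006), 68–79.

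[20] A. Pajor, L. Pastur, *On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution*, Studia Math. **195** (2009), 11–29.

[21] R. Peyre, *Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance*, ESAIM Control Optim. Calc. Var. **24** (2018), 1489–1501.

[22] A. Saumard, J. Wellner, *Log-concavity and strong log-concavity: a review*, Stat. Surv. **8** (2014), 45–114.

[23] C. Villani, *Topics in Optimal Transportation*, Graduate Studies in Mathematics **58**, American Mathematical Society, 2003.
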